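# Regression with Dispersive Noise: Beating the 1/n Law by the Choice of Sampling Locations

Claude

*Autonomous unpublished manuscript*

**Abstract**

*We ask whether the placement of $n$ measurements can make correlated noise far less harmful than independent noise. The noise is a stationary superposition of waves with one dispersion relation, analytic near zero wave number and vanishing there. Its spatial spectrum is bounded and is bounded below near zero, and its spatial covariance is Hölder continuous. Measurements may be placed anywhere in space and time. If the dispersion relation is linear near zero, every linear unbiased estimate of the mean has variance at least $c/n$. Otherwise there are designs for which the ordinary sample mean has variance $O(n^{-1-\alpha})$, for some $\alpha>0$. For a plane wave in isotropic noise, we show that $n$ sensors in two dimensions can have gain at least $cn^{1.1}$. In three dimensions, every array of radius $o(n)$ wavelengths has gain at most $(1+o(1))n^2$, and this is sharp.*

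## 1 Introduction

In equilibrium reconstruction for confined plasmas, turbulent fluctuations enter as noise that is correlated in space and time. Jones, Finn and Hengartner [1] showed that such correlation can help: generically, the variance of the best linear unbiased estimator (BLUE) tends to zero as the noise becomes fully correlated. They asked whether an experimenter could collect this "free lunch" by packing measurements closely. For exponentially correlated noise on an interval, they found that the answer is no. Here we allow any placement and ask when the variance can decay faster than the $1/n$ of independent data.

Faster decay is known when the noise spectrum vanishes at the signal frequency [2]. It is also known when the signal lies at the edge of the spectrum, as in Uzkov's superdirective arrays [3, 4]. In the opposite direction, an inequality of Borwein and Erdélyi [5] shows that no design beats order $1/n$ when the spectrum has a density bounded below around the signal frequency; see also [6, 7]. We treat noise whose spatial spectrum has no gap, zero or edge at the signal, but whose time dependence follows a dispersion relation.

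Consider the model

$$Y_i=\mu+\eta(x_i,t_i),\qquad (x_i,t_i)\in\mathbb R^d\times\mathbb R,\quad i=1,\dots,n, \tag{1}$$

where the real field $\eta$ has mean zero and covariance

$$\Sigma(x,t)=\mathbb E[\eta(x',t')\,\eta(x'+x,t'+t)]=\int_{\mathbb R^d}\cos\big(k\cdot x-\Omega(k)t\big)\,S(k)\,dk. \tag{2}$$

Write $\sigma^2=\Sigma(0,0)$. We make two assumptions.

**(A1)** The spectrum $S\ge0$ is integrable and bounded, and it is bounded below by a positive constant near $k=0$. For some $\gamma>0$, $\sigma^2-\Sigma(x,0)\le C|x|^\gamma$.

**(A2)** The real measurable function $\Omega$ is analytic near $k=0$, and $\Omega(0)=0$.

The exponential correlation of [1], with constant variance, satisfies (A1). We call the noise *dispersive* if $\Omega$ does not agree with a linear function near zero. Examples with $d=1$ are $\Omega=k^2$ and the drift-wave relation $\Omega=k/(1+k^2)$.

A linear unbiased estimator has real weights $w_j$ that sum to one, and its variance is

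$$V\Big(\sum_jw_jY_j\Big)=\int|f(k)|^2S(k)\,dk,\qquad f(k)=\sum_jw_je^{i(k\cdot x_j-\Omega(k)t_j)}. \tag{3}$$

Let $\mathcal V_n$ be the infimum of (3) over all weights and all designs with $n$ points. Throughout, $c$ and $C$ are positive constants that depend only on the noise model.

Our main result is that, under (A1) and (A2), $n\mathcal V_n\to0$ if and only if the noise is dispersive. In that case the improvement is a power of $n$, and equal weights achieve it. We know of no earlier power improvement for $d=1$, which is the essential case.

Section 2 shows the mechanism in an example, and Section 3 proves the main result. Section 4 gives the waves a finite correlation time. Section 5 treats sensor arrays in isotropic noise, and Section 6 summarizes the results and what remains open.

## 2 A simple example

Take $d=1$ and $\Omega(k)=k^2$. Averaging over a very long row of sensors with spacing $2\pi$ removes all noise except that near the integer wave numbers $k=\ell$. Suppose we also want to remove every $\ell$ that is not a multiple of five.

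With simultaneous measurements this takes five shifted rows. Indeed, by the Vandermonde determinant, a sum of at most four terms $w_je^{i\ell x_j}$ cannot vanish at $\ell=1,2,3,4$ and equal one at $\ell=0$.

Now read a single row at the three times $0$ and $\pm4\pi/5$. Use weights proportional to $(\varphi,1,1)$, where $\varphi=(1+\sqrt5)/2$. The response to wave number $\ell$ is

$$\frac{\varphi+2\cos(4\pi\ell^2/5)}{\varphi+2}. \tag{4}$$

Every nonzero square is $\pm1$ modulo five, and $2\cos(4\pi/5)=-\varphi$. Hence (4) vanishes unless five divides $\ell$, and three rows do the work of five.

The surviving wave numbers are $\ell=5\ell'$. The same filter, with its times divided by 25, removes those for which five does not divide $\ell'$. After $J$ steps, $3^J$ rows do the work of $5^J$. No such saving is possible for linear $\Omega$, where a delay is equivalent to a shift in space.

The arithmetic here has several precedents. Gauss sums at rational times underlie the Talbot effect [8]. Weights of this kind occur in Lovász's bound for the pentagon [9], and the iteration over powers of the modulus follows Ruzsa's construction of sets without square differences [10]. We use these ideas to build sampling designs.

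## 3 Regression with dispersive noise

The example leaves three difficulties. A general dispersion relation is close to a power of $k$ only near zero, a finite row passes bands of positive width, and the weights are unequal. We handle the first two by making the spatial scales large powers of the modulus. We handle the third by converting weights into sampling densities.

THEOREM 1. *Assume (A1) and (A2).*

*(a) If the noise is not dispersive, then $\mathcal V_n\ge c/n$ for all $n$.*

*(b) If the noise is dispersive, there is an $\alpha>0$ such that, for every $n$, some design of $n$ distinct points has a sample mean $\bar Y$ with*

$$V(\bar Y)\le Cn^{-1-\alpha}.$$

The lower bound uses the averaging argument of Borwein and Erdélyi [5], which we include for completeness.

LEMMA 1. *Let $F$ be a linear combination of at most $n$ functions $e^{iz_j\cdot k}$, with $z_j\in\mathbb R^D$. If $B\subset\mathbb R^D$ is a box centered at zero, then*

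$$\int_B|F|^2\ge\frac{|B|}{2^Dn}\,|F(0)|^2.$$

**Proof.** Let $g_1,g_2,\dots$ be an orthonormal basis, in $L^2(B/2)$, of the span of these exponentials. The integral of $\sum_j|g_j|^2$ over $B/2$ is at most $n$. This sum is therefore at most $2^Dn/|B|$ at some point $k_0\in B/2$.

The function $F(\cdot-k_0)$ lies in the same span. Evaluating it at $k_0$ and using the Cauchy–Schwarz inequality gives

$$|F(0)|^2\le\frac{2^Dn}{|B|}\int_{B/2}|F(k-k_0)|^2dk\le\frac{2^Dn}{|B|}\int_B|F|^2.\qquad\square$$

The next lemma extends (4) to all powers.

LEMMA 2. *For every integer $q\ge2$ there are a prime $p$ and a number $\kappa\in(0,1)$ with the following property. For each $M=p^J$, $J\ge1$, there is a finite sum*

$$\Psi(u)=\sum_sw_se^{2\pi i\tau_su},\qquad \tau_s\in[0,1],\quad w_s\ge M^{\kappa-1},\quad\sum_sw_s=1,$$

*such that $\Psi(\ell^q)=0$ for every integer $\ell$ not divisible by $M$.*

**Proof.** By Dirichlet's theorem, choose a prime $p>2q^2$ with $p\equiv1\pmod{2q}$. The nonzero $q$th powers modulo $p$ form a subgroup $Q$ of even order $(p-1)/q$, so $-1\in Q$. Let $Q_1,\dots,Q_q\subset\{1,\dots,p-1\}$ be its cosets. The sums $g_m=\sum_{j\in Q_m}e^{2\pi ij/p}$ are then real. They satisfy

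$$\sum_mg_m=-1,\qquad\sum_mg_m^2=p-|Q|,$$

where the second identity is Parseval's formula for the indicator of $Q$.

If every $g_m$ exceeded $-1$, we would have $\sum(g_m+1)^2\le\big(\sum(g_m+1)\big)^2=(q-1)^2$. But $\sum(g_m+1)^2=p-|Q|+q-2>p/2>q^2$. So some $g_m\le-1$. For this $m$, put

$$\psi(u)=\frac1\lambda\Big(|g_m|+\sum_{j\in Q_m}e^{2\pi iju/p}\Big),\qquad\lambda=|g_m|+|Q|\le2|Q|<p.$$

The coefficients of $\psi$ sum to one, and each is at least $1/\lambda$. If $u$ is an integer whose residue lies in $Q$, then multiplication by $u$ permutes $Q_m$, so $\psi(u)=0$.

Define $\kappa$ by $\lambda=p^{1-\kappa}$, and set

$$\Psi(u)=\prod_{j=0}^{J-1}\psi(u/p^{qj}).$$

Its coefficients sum to one and are at least $\lambda^{-J}=M^{\kappa-1}$. Its frequencies lie between $0$ and $(1-p^{-1})/(1-p^{-q})\le1$. If $\ell=p^j\ell'$ with $j<J$ and $p\nmid\ell'$, the $j$th factor of $\Psi(\ell^q)$ is $\psi(\ell'^q)=0$. □

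We now construct the design.

LEMMA 3. *Assume (A1), (A2) and that the noise is dispersive. There are a prime $p$, an integer $\nu$ and a number $\theta>0$ such that the following holds for every sufficiently large power $M$ of $p$. For every $n\ge M^\nu$, there is a design of $n$ distinct points with $|t_i|\le M^\nu$ and*

$$nV(\bar Y)\le CM^{-\theta}.$$

**Proof.** *Step 1: coordinates.* Let $q\ge2$ be the degree of the first nonzero nonlinear term in the Taylor series of $\Omega$. Rotate space so that this term does not vanish on the first coordinate axis. Moving each site $(x,t)$ to $(x+t\nabla\Omega(0),t)$ removes the linear term of $\Omega$ from (3). Neither operation affects (A1). Writing $k=(k_1,k')$, we may thus assume that near zero

$$|\Omega(k)-ak_1^q|\le C\big(|k_1|^{q+1}+|k'|\big),\qquad a\ne0. \tag{5}$$

Take $p$, $\kappa$ and $\Psi$ from Lemma 2. Let $G\ge M^{2q}$ be an integer, to be fixed in Step 4, and set

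$$L=M^{2q+2},\qquad P=ML,\qquad H=M^2P^q,\qquad h=2\pi/P.$$

We shall measure on the set

$$A=\Big(\bigcup_{j=0}^{G-1}[jP,\,jP+L]\Big)\times[0,H]^{d-1}$$

at the times $t_s=-2\pi\tau_s/(ah^q)$. With $u(k)=\Omega(k)/(ah^q)$, these times give

$$\sum_sw_se^{-i\Omega(k)t_s}=\Psi(u(k)).$$

*Step 2: continuous averaging.* Let $U(k)=|A|^{-1}\int_Ae^{ik\cdot x}dx$. We claim that, uniformly in $G$,

$$\int|U(k)|^2\,|\Psi(u(k))|^2\,dk\le\frac{C}{M|A|}. \tag{6}$$

By Plancherel's theorem, $(2\pi)^{-d}|A|\,|U(k)|^2$ is a probability density. Under it the coordinates of $k$ are independent. With $\operatorname{sinc}z=\sin z/z$, the variable $y=k_1/h$ has density

$$\frac1M\operatorname{sinc}^2\Big(\frac{\pi y}{M}\Big)\,\Phi_G(y),\qquad\Phi_G(y)=\frac{\sin^2\pi Gy}{G\sin^2\pi y}. \tag{7}$$

Each other coordinate $k_j$ has density $(H/2\pi)\operatorname{sinc}^2(Hk_j/2)$.

Write $y=\ell+\varepsilon$, with $\ell$ an integer and $|\varepsilon|\le1/2$. The Fejér kernel $\Phi_G$ has integral one over a period, and $\Phi_G(\varepsilon)\le1/(4G\varepsilon^2)$. The density (7) is at most $CM^{-1}(1+|\ell|/M)^{-2}\Phi_G(\varepsilon)$. It follows that each of the four events

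$$M\mid\ell,\qquad|\ell|>M^2,\qquad|\varepsilon|>M/G,\qquad\max_{j\ge2}|k_j|>M/H$$

has probability at most $C/M$. On these events we use $|\Psi|\le1$.

Outside them, and for large $M$, the point $k$ lies in the neighborhood where (5) holds. Therefore

$$|u(k)-\ell^q|\le C\Big(\frac{M^{2q-1}}{G}+\frac{M^{2q+2}}{P}+\frac{MP^q}{H}\Big)\le\frac CM.$$

Since $\Psi(\ell^q)=0$ and $|\Psi'|\le2\pi$, we get $|\Psi(u(k))|\le C/M$ there. This proves (6).

*Step 3: equal weights.* We use stratified random sampling [11]. Let $b\ge1$ be an integer, and put

$$r_s=\lceil bLM^{1-\kappa}w_s\rceil,\qquad r=\sum_sr_s.$$

Each number being rounded is at least $bL$. Hence

$$r_s\ge bL,\qquad r\le2bLM^{1-\kappa},\qquad\sum_s|r_s/r-w_s|\le1/L. \tag{8}$$

At time $t_s$, cut each of the $G$ boxes of $A$ into congruent cells. The cells have length $L/r_s$ in the first coordinate and $1/b$ in the others, so their diameter is at most $\sqrt d/b$. The total number of cells is

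$$N=Gn_0\le2b^dM^{1-\kappa}|A|,\qquad\text{where } n_0=r(bH)^{d-1}.$$

Choose one point uniformly and independently in each cell. Let $f$ be the function in (3) for these points, with all weights equal to $1/N$. Its expectation over the design is

$$\mathbb Ef(k)=U(k)\sum_s\frac{r_s}{r}\,e^{-i\Omega(k)t_s}.$$

By (6), (8) and the boundedness of $S$, we have $\int|\mathbb Ef|^2S\le C/(M|A|)$.

For the fluctuation, let $x$ and $x'$ denote independent uniform points of the same cell. Independence between cells and (A1) give

$$\int\mathbb E|f-\mathbb Ef|^2S\,dk=\frac1{N^2}\sum_{\text{cells}}\mathbb E\big[\sigma^2-\Sigma(x-x',0)\big]\le\frac{Cb^{-\gamma}}N.$$

The points are almost surely distinct. Hence some realization with distinct points satisfies

$$NV(\bar Y)\le C\big(b^dM^{-\kappa}+b^{-\gamma}\big).$$

Taking $b=\lceil M^{\kappa/(d+\gamma)}\rceil$ makes the right side at most $CM^{-\theta}$, where $\theta=\kappa\gamma/(d+\gamma)<1$.

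*Step 4: arbitrary sample size.* Both $n_0$ and $\max_s|t_s|$ are bounded by fixed powers of $M$, and neither depends on $G$. Choose $\nu$ so that $M^\nu$ exceeds both $M^{2q}n_0$ and $\max_s|t_s|$ for all large $M$.

Given $n\ge M^\nu$, take $G=\lfloor n/n_0\rfloor\ge M^{2q}$. Fewer than $n_0$ points remain to be placed. By the Riemann–Lebesgue lemma, $\Sigma(x,t)\to0$ as $|x|\to\infty$ for each $t$. We can therefore put these points at time zero, so far from each other and from the rest that they add at most $2\sigma^2n_0$ to the variance of $\sum_iY_i$. That variance is then at most

$$CNM^{-\theta}+2\sigma^2nM^{-2q}\le CnM^{-\theta}.\qquad\square$$

**Proof of Theorem 1.** For (a), take a box $B$ centered at zero on which $S\ge c$ and $\Omega(k)=v\cdot k$. On $B$, the function $f$ in (3) is a sum of $n$ exponentials with frequencies $x_j-vt_j$, and $f(0)=1$. Lemma 1 gives the bound.

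For (b), apply Lemma 3 with the largest power $M$ of $p$ such that $M^\nu\le n$. Then $M\ge n^{1/\nu}/p$, and the claim holds with $\alpha=\theta/\nu$. Small values of $n$ are covered by enlarging $C$. □

**Remark.** The proof of (a) applies for every $\Omega$ if all measurements are simultaneous. The gain therefore requires sampling at different times.

**Remark.** The free lunch of [1] comes with negative weights, which can amplify other errors. Equal weights do not. If uncorrelated instrument errors of variance $\sigma_0^2$ are added to (1), they contribute at least $\sigma_0^2/n$ to any linear unbiased estimator, and exactly that to $\bar Y$. So the optimal variance is $\sigma_0^2/n+O(n^{-1-\alpha})$ for dispersive noise, and at least $(\sigma_0^2+c)/n$ otherwise.

## 4 Implications for a finite correlation time

Physical waves lose coherence. To model this, replace (2) by

$$\Sigma(x,t)\,e^{-|t|/\delta},\qquad\delta\ge1,$$

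and write $\mathcal V(n,\delta)$ for the optimal variance. The $1/n$ law now returns, and the dichotomy appears in its coefficient in the strongly correlated limit $\delta\to\infty$.

THEOREM 2. *Assume (A1) and (A2). The limit $v(\delta)=\lim_{n\to\infty}n\mathcal V(n,\delta)$ exists. If the noise is not dispersive, then $v(\delta)\ge c$. If it is dispersive, then for some $\alpha'>0$,*

$$c\,\delta^{-d/2}\le v(\delta)\le C\delta^{-\alpha'}.$$

*The constants do not depend on $\delta\ge1$.*

**Proof.** Two designs become uncorrelated as they are moved apart in space. Combining their estimators shows that $1/\mathcal V(n,\delta)$ is superadditive in $n$. By Fekete's lemma, the limit exists and equals $\inf_nn\mathcal V(n,\delta)$.

For the upper bound, use the design of Lemma 3 with $n=M^\nu$. The damping changes each covariance by at most $2\sigma^2M^\nu/\delta$, so

$$v(\delta)\le C\big(M^{-\theta}+M^{2\nu}/\delta\big).$$

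For large $\delta$, take $M$ within a factor $p$ of $\delta^{1/(2\nu+\theta)}$. For bounded $\delta$, use $v(\delta)\le\sigma^2$.

For the lower bounds, remove the linear part of $\Omega$ as in Step 1 of Lemma 3. With $F(k,\omega)=\sum_jw_je^{i(k\cdot x_j-\omega t_j)}$, the variance is

$$\iint|F(k,\omega)|^2\,\frac{\delta\,S(k)}{\pi\big(1+\delta^2(\omega-\Omega(k))^2\big)}\,d\omega\,dk.$$

Consider the box $\max_j|k_j|\le\varrho$, $|\omega|\le1/\delta$. Let $\varrho$ be a small constant in the nondispersive case, and a small constant times $\delta^{-1/2}$ otherwise. In both cases $|\Omega(k)|\le C/\delta$ on the box, so the weight in the integral is at least $c\delta$ there. Lemma 1, in dimension $d+1$, bounds the variance below by $c\varrho^d/n$. □

This parallels the main theorem of [1]. The variance per measurement vanishes with increasing correlation, apart from one explicit exceptional case.

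## 5 Extensions to isotropic noise

Suppose now that the noise consists of waves of unit wave number arriving equally from all directions in $\mathbb R^D$. At distinct sensors its correlation matrix is

$$\mathsf R_{ij}=\int e^{i\xi\cdot(x_i-x_j)}d\xi,$$

where $d\xi$ is the uniform probability measure on the unit sphere. At distance $r$ this is $J_0(r)$ for $D=2$ and $\sin r/r$ for $D=3$.

We fit a plane wave with unit direction $\xi_0$, so the rows of the design matrix $\mathsf X$ are $(\cos\xi_0\cdot x_i,\ \sin\xi_0\cdot x_i)$. The total information, known as the array gain or directivity, is

$$\mathcal G=\operatorname{trace}(\mathsf X^t\mathsf R^{-1}\mathsf X)=\max_f\frac{|f(\xi_0)|^2}{\int|f|^2d\xi},\qquad f(\xi)=\sum_{j=1}^nc_je^{ix_j\cdot\xi}, \tag{9}$$

with the maximum taken over complex $c_j$. Uncorrelated sensors give $\mathcal G=n$.

Place the sensors at equal spacing along $\xi_0$ and let the spacing tend to zero. This is a limit of full correlation. The span in (9) tends to the polynomials in $\xi\cdot\xi_0$ of degree less than $n$. The gain tends to $2n-1$ for $D=2$, and to Uzkov's value $n^2$ for $D=3$ [3, 4]. We ask whether other arrangements do better.

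### 5.1 Two dimensions

In the plane, the mechanism of Section 2 beats this limit by a power of $n$. Complex coefficients allow us to use the prime three.

THEOREM 3. *For $D=2$ and every $n$, some array of $n$ sensors has $\mathcal G\ge cn^{1.1}$.*

**Proof.** Let $\omega=e^{2\pi i/3}$, and for $J\ge1$ put

$$\Psi(u)=\prod_{j=0}^{J-1}\psi(u/9^j),\qquad\psi(u)=\frac{e^{2\pi iu/3}-\omega}{1-\omega}.$$

Then $\Psi$ has $2^J$ terms and $\Psi(0)=1$. Since every nonzero square is $1$ modulo three, $\Psi(\ell^2)=0$ for $0<|\ell|<3^J$. Also $|\psi|\le2/\sqrt3$, so both $|\Psi|$ and $|\Psi'|$ are at most $C(4/3)^{J/2}$.

Let $D_N(y)=N^{-1}\sum_{j=0}^{N-1}e^{2\pi ijy}$. Its modulus is at most one, and it is at most $1/2$ when $y$ is at distance at least $1/N$ from the integers. Set

$$M=3^J,\quad\varepsilon=2^{-J},\quad h=\sqrt\varepsilon/M^2,\quad G=M/\varepsilon,\quad L=\lceil4/(hM)\rceil.$$

With $\vartheta$ the angle from $\xi_0$ to $\xi$, define

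$$f=\Psi\Big(\frac{2-2\cos\vartheta}{h^2}\Big)\Big[D_G\Big(\frac{\sin\vartheta}h\Big)D_L\Big(\frac{\sin\vartheta}2\Big)D_2\Big(\frac{1-\cos\vartheta}4\Big)\Big]^{7J}.$$

This has the form (9), and $f(\xi_0)=1$. A power $D_N^m$ has at most $mN$ terms, so the number of sensors is at most

$$CJ^32^JGL\le CJ^3(36\sqrt2)^J. \tag{10}$$

The bracket has modulus at most $2^{-1/2}$ unless

$$\cos\vartheta>0,\qquad|\sin\vartheta|<hM/2,\qquad|h^{-1}\sin\vartheta-\ell|<1/G\ \text{ for some integer }\ell. \tag{11}$$

Where (11) fails, $|f|^2\le C(4/3)^J2^{-7J}=C\,96^{-J}$.

Where (11) holds, $|\ell|<M$, and each $\ell$ accounts for an arc of length at most $Ch/G$. On that arc,

$$\frac{2-2\cos\vartheta}{h^2}=\ell^2+O(M/G+h^2M^4)=\ell^2+O(\varepsilon).$$

Thus $|f|\le C$ on the arc with $\ell=0$, and $|f|^2\le C\varepsilon^2(4/3)^J=C/M$ on each of the others. Altogether,

$$\int|f|^2d\xi\le Ch/G+C\,96^{-J}\le C(54\sqrt2)^{-J}.$$

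Compare this with (10), noting that $\log(54\sqrt2)/\log(36\sqrt2)=1.103\ldots$. Adding sensors cannot reduce (9), so the bound holds for every $n$. □

### 5.2 Three dimensions

In space, Uzkov's value is asymptotically optimal among arrays of every shape, provided the radius is small compared with $n$. This covers, for example, a disc or a ball filled with sensors at a fixed density. Parsons [12] gave an earlier treatment of maximum directivity for three-dimensional arrays, and we claim no novelty for the limit $R\to0$ at fixed $n$. The point of the next theorem is that it is uniform in the number, shape and separation of the sensors, with no restriction on the weights.

THEOREM 4. *Let $D=3$. If $n$ sensors lie in a ball of radius $R$, with $0<R\le n$, then*

$$\mathcal G\le n^2\big(1+C(R/n)^{1/12}\big),$$

*where $C$ is an absolute constant.*

**Proof.** Translation does not change (9), so assume $|x_j|\le R$. We restrict $f$ to the complex lines that lie in the complex sphere $\zeta\cdot\zeta=1$.

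*Growth on a line.* We need an estimate of the kind used by Tijdeman [13]. Let $\phi(w)=\sum_{j=1}^nb_je^{\mu_jw}$ with complex $\mu_j$, $|\mu_j|\le R$. Let $m(\varrho)$ be its root mean square on the circle $|w|=\varrho$. Newton interpolation of $\mu\mapsto e^{\mu w}$ at the $\mu_j$ gives

$$\phi(w)=\sum_{k=0}^{n-1}E_k(w)\Big[\prod_{j\le k}\Big(\frac d{dw}-\mu_j\Big)\phi\Big](0).$$

Here $E_k(w)$ is a divided difference of order $k$, so $|E_k(w)|\le|w|^ke^{R|w|}/k!$. By Cauchy's estimate, the bracket has modulus at most

$$\sum_{j\le k}\binom kjR^{k-j}\,j!\,\varrho^{-j}m(\varrho)\le k!\,\varrho^{-k}e^{R\varrho}m(\varrho).$$

Summing over $k$, and using $e/(e-1)<e^{1/2}$, we find for $\varrho'\ge e\varrho$ that

$$m(\varrho')\le e^{1/2}(\varrho'/\varrho)^{n-1}e^{R(\varrho+\varrho')}m(\varrho). \tag{12}$$

*Averaging over lines.* Normalize $\int|f|^2d\xi=1$. Let $f_l$ be the spherical harmonic component of $f$ of degree $l$, and let $a_l$ be its norm. By the plane-wave expansion, $\sum_lf_l$ converges to $f$ locally uniformly on the complex sphere.

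For a uniformly random orthonormal frame $(e_1,e_2,e_3)$, put $\zeta(w)=e_3+w(e_1+ie_2)$. Then $\zeta\cdot\zeta=1$ and $\zeta\cdot\bar\zeta=1+2|w|^2$. Define $T(\tau)$ by the first equality below. Schur orthogonality and the addition theorem give the second:

$$e^{2T(\tau)}=\mathbb E\,|f(\zeta(\sinh\tau))|^2=\sum_la_l^2P_l(\cosh2\tau). \tag{13}$$

The Legendre polynomials satisfy

$$P_l(\cosh2\tau)=4^{-l}\sum_{j=0}^l\binom{2j}j\binom{2l-2j}{l-j}e^{2(l-2j)\tau}\ge\frac{e^{2l\tau}}{2l+1}. \tag{14}$$

All coefficients here are positive, so $T$ is convex. Also $T(0)=0$.

For each frame, $\phi(w)=f(\zeta(w))$ satisfies (12). Rotating $e_1,e_2$ about $e_3$ rotates $w$, so $\mathbb E\,m(\sinh\tau)^2=e^{2T(\tau)}$. For $\tau\ge1$ we have

$$1\le\log\frac{\sinh(\tau+1)}{\sinh\tau}\le1+2e^{-2\tau}.$$

Convexity and (12) now give

$$\frac{T(\tau)}\tau\le T(\tau+1)-T(\tau)\le n-\tfrac12+2ne^{-2\tau}+2Re^\tau.$$

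Put $u=R/n$ and $\tau=\max\{1,\frac13\log(1/u)\}$. The right side is then at most $\Lambda=n-\frac12+8nu^{2/3}$. By (13) and (14),

$$a_l\le\sqrt{2l+1}\,e^{-\tau(l-\Lambda)}.$$

*Evaluation at $\xi_0$.* Let $N=\lceil\Lambda+\frac14\rceil$. Since $\lceil z-\frac14\rceil\le4z$ for $z\ge0$, we have $N\le n(1+32u^{2/3})$. Use $|f_l(\xi_0)|\le\sqrt{2l+1}\,a_l$, and apply the Cauchy–Schwarz inequality to the terms with $l<N$. This gives

$$|f(\xi_0)|\le N+\sum_{l\ge N}(2l+1)e^{-\tau(l-\Lambda)}\le N\big(1+Ce^{-\tau/4}\big)\le n\big(1+Cu^{1/12}\big).$$

Squaring proves the theorem. □

## 6 Summary and discussion

For wave noise satisfying (A1) and (A2), sampling locations can improve the order of the variance exactly when the waves are dispersive. The improvement needs neither unequal error bars nor negative weights. It arises because a nonlinear dispersion relation sends the wave numbers passed by a sparse row of sensors to a restricted set of phases, which a small number of readings can cancel. With a finite correlation time $\delta$, the same designs reduce the coefficient of $1/n$ by a power of $\delta$.

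The results are asymptotic and have definite limits. The designs of Theorem 1 occupy a region that grows with $n$, and they require the dispersion relation to be known and to have a single branch. The exponent $\alpha$ from our proof is small. We have not determined the best exponent, either there or in Theorems 2 and 3.

We also have not proved Uzkov's bound $\mathcal G\le n^2$ for all three-dimensional arrays. Theorem 4 gives it asymptotically for radius $o(n)$. Theorem 3 shows that, without a restriction on size, the corresponding planar bound $2n-1$ fails by a power of $n$.
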